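# The error of the centroid estimator and near-optimal networks of doubly logarithmic depth via Lewis weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a vector drawn uniformly from the $N$-dimensional simplex, given $M$ noiseless linear measurements. The MMSE estimator is the centroid of a polytope, and a known exact network for it has $M$ layers and $\mathcal O(N^M)$ nodes. We determine the error of this estimator for every measurement matrix. In all directions simultaneously, its error covariance is given by the $\ell_1$ Lewis weights of the kernel, up to an absolute constant from above and one logarithm from below. Both bounds are sharp. In total variation the optimal error is of order $(N-M)/N$, whatever the matrix. We then construct, without training, a network of ReLU and threshold units that attains this error up to an absolute constant. It has $6(N+1)$ units per layer and $\mathcal O(\log\log N)$ layers. A variant is optimal in every direction up to a squared logarithm. No randomness, incoherence or conditioning of the matrix is assumed.

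**Index Terms.** compressed sensing, MMSE estimation, deep neural networks, Lewis weights, convex geometry

## I. Introduction

Probability vectors, such as the outputs of a classifier, can be compressed by keeping the linear measurements
$$y=Ax,\qquad A\in\mathbb R^{M\times N},\quad M<N. \tag{1}$$
Limmer and Stańczak [1] studied this problem for a uniform prior on the simplex. The MMSE estimator is then the centroid of a slice of the simplex. Using iterated Laplace inversion, they expressed it as a network with $M$ layers and $\mathcal O(N^M)$ nodes, and asked whether a much smaller network can give a reasonable approximation. A more basic question is how accurate the centroid is, and how its accuracy depends on $A$.

This paper determines the error and constructs a small network that nearly attains it, for every full-rank matrix. Write $d=N-M$.

1. We identify an explicit matrix $\Sigma$ such that the normalized error covariance of the centroid lies between $\Sigma/\log(2d)$ and $\Sigma$, up to absolute constants (Theorem 1). The logarithm cannot be removed.
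2. We construct a network of linear width and doubly logarithmic depth whose error is governed by the same matrix (Theorem 2). It is optimal in total variation up to an absolute constant.

Exact centroid computation is #P-hard [2]. Random walks approximate the centroid in polynomial time [3], and deterministic estimates are available for volumes of slices and of general polytopes [4], [5]. These results describe neither the estimation error nor a decoder of small depth.

For matrices with independent entries, asymptotic Bayes errors follow from the replica formula [6]. The problem is also equivalent to linear regression with exponential noise. The Fisher information is infinite in that model, so the Cramér–Rao bound is void. Such nonregular models have been studied asymptotically in fixed dimension [7], [8]. For uniform noise there are bounds under random designs [9]–[11]. Entropy methods [12] give upper bounds for global losses of Hellinger type, but do not resolve individual directions. To our knowledge, no characterization of the error covariance for an arbitrary fixed matrix was known. Lewis weights come from Banach space theory [13] and row sampling [14]. Here they take the place of the Fisher information.

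Our guarantees are up to constant or logarithmic factors, and the network does not compute the centroid itself. The total variation statement is informative when $d$ is small compared with $N$. The directional statements are informative for all $M$.

### A. Notation and General Assumptions

The letters $\kappa,\kappa'$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order and $(s)_+=\max(0,s)$. The exponential distribution with rate $t$ is $\mathrm{Exp}(t)$. The function
$$\mathrm{clip}_\vartheta(s)=\max\{-\vartheta,\min\{s,\vartheta\}\}$$
is the identity when $\vartheta=\infty$. The matrix $A$ is fixed and has rank $M$.

## II. Optimal reconstruction and its error

Put $n=N+1$ and append the coordinate $x_n=1-\sum_{i\le N}x_i$ to the signal. The measurements still involve only the first $N$ coordinates.

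**Assumption 1.** The vector $x$ is uniformly distributed on $\{x\in\mathbb R^n_+:\mathbf 1^Tx=1\}$.

The unobserved directions form the $d$-dimensional subspace
$$\mathcal K=\{z\in\mathbb R^n: Az_{1:N}=0,\ \mathbf 1^Tz=0\}.$$
Every $d$-dimensional subspace of $\mathbf 1^\perp$ arises from some $A$. Let the columns of $B\in\mathbb R^{n\times d}$ be a basis of $\mathcal K$, and denote its rows by $b_i^T$. If $b_i=0$, then $y$ determines $x_i$. Such indices are omitted from all sums and minima over weights.

The MMSE estimator is the centroid $\hat x=\mathbb E[x\mid y]$. Its error covariance is
$$C=\mathbb E\,(x-\hat x)(x-\hat x)^T .$$
The second-moment error matrix of any other estimator, randomized or not, dominates $C$.

**Lemma 1 (Exponential model).** Let $G$ be independent of $x$ and gamma distributed with shape $n$. Then $X=Gx$ has independent $\mathrm{Exp}(1)$ coordinates, and
$$R:=\mathbb E\,\mathrm{Cov}(X\mid X+\mathcal K)=n(n+1)\,C. \tag{2}$$

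*Proof.* The first assertion is the standard representation of the uniform distribution on the simplex. Knowing the coset $X+\mathcal K$ is the same as knowing $(G,y)$. The conditional covariance is therefore $G^2\,\mathrm{Cov}(x\mid y)$, and $\mathbb EG^2=n(n+1)$. ∎

**Problem 1.** For a given matrix $A$, find

- (P1) an explicit description of $C$, and
- (P2) a small network of elementary activation functions whose error is close to optimal.

## III. A review of Lewis weights

For a positive weight vector $w$ define
$$\Sigma(w)=B\Bigl(\sum_i b_ib_i^T/w_i\Bigr)^{-1}B^T. \tag{3}$$
This matrix does not depend on the choice of $B$.

**Definition 1.** The weights $w$ are *admissible* if $\Sigma(w)_{ii}\le w_i^2$ for all $i$. They are the $\ell_1$ *Lewis weights* of $\mathcal K$ if equality holds for all $i$.

The next lemma is the contraction argument of Cohen and Peng [14], with a lower cutoff added.

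**Lemma 2.** For each $\nu\ge0$, the map
$$w_i\mapsto\max\bigl\{\nu,\sqrt{\Sigma(w)_{ii}}\bigr\}$$
has a unique positive fixed point $w^\nu$, and its iterates converge to this point. The weights $w^\nu$ are admissible and satisfy $\|w^\nu\|_1\le d+n\nu$. The Lewis weights satisfy $w^0_i\le1$ and $\|w^0\|_1=d$.

*Proof.* If $e^{-a}w\le w'\le e^aw$, then $e^{-a}\Sigma(w)\preceq\Sigma(w')\preceq e^a\Sigma(w)$. Hence the map contracts the complete metric $\|\log w-\log w'\|_\infty$ by a factor $1/2$.

The numbers $\Sigma(w)_{ii}/w_i$ are the diagonal entries of an orthogonal projection of rank $d$. At the fixed point, each $w_i$ equals either $\nu$ or the corresponding diagonal entry. ∎

Given admissible weights, we choose $B$ so that $\sum_i b_ib_i^T/w_i=I$, and put $u_i=b_i/w_i$. In these coordinates
$$\Sigma(w)=BB^T,\qquad |u_i|\le1,\qquad \sum_iw_iu_iu_i^T=I. \tag{4}$$
In particular $d\le\|w\|_1$. For the Lewis weights all $u_i$ are unit vectors. By Cauchy–Schwarz, (4) gives
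$$\Bigl|\sum_iw_ic_iu_i\Bigr|^2\le\sum_iw_ic_i^2\qquad\text{for all real }c_i. \tag{5}$$

We use two published facts about log-concave densities.

**Lemma 3.**

1. [15, Th. 4.1] If $\theta$ has density $e^{-V}$ on an open convex set, with $V$ smooth and $\nabla^2V\succ0$, then $\mathrm{Cov}(\theta)\preceq\mathbb E(\nabla^2V)^{-1}$.
2. [16, Lemma 5.5] A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$. Consequently, a variable $Y$ with this density satisfies $\mathbb E|Y-a|\ge\sigma/4$ for every $a$.

## IV. Error of the centroid estimator

### A. Theoretical Foundation

The following theorem solves (P1). Throughout this section $w=w^0$ and $\Sigma=\Sigma(w^0)$.

**Theorem 1.** For every matrix $A$ of rank $M<N$,
$$\frac{\kappa'}{\log(2d)}\,\Sigma\ \preceq\ n(n+1)\,C\ \preceq\ \kappa\,\Sigma. \tag{6}$$
Moreover,
$$\frac{d}{56n}\ \le\ \inf_f\mathbb E\|x-f(y)\|_1\ \le\ \mathbb E\|x-\hat x\|_1\ \le\ \kappa\,\frac dn. \tag{7}$$

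Thus, up to the logarithm, the root mean square error of coordinate $i$ is $w_i/n$. The matrix decides how the error is distributed among the coordinates, but it cannot change the order of the total.

For the upper bound we add noise to each coordinate at the scale of its Lewis weight. This gives the posterior some curvature. Adding noise to regularize a location problem is also the idea behind smoothed Fisher information [17].

**Proposition 1.** We have $R\preceq\kappa\Sigma$.

*Proof.* See Appendix A. ∎

For the lower bound we use the Hessian of the logarithmic barrier,
$$H(X)=\sum_i b_ib_i^T/X_i^2 .$$
The next lemma replaces the Cramér–Rao inequality. It holds on each individual slice.

**Lemma 4.** Fix $X^0>0$ and put $X=X^0+B\theta$. Let $\theta$ have density proportional to $e^{-\mathbf 1^TX}$ on $\{X>0\}$. Then
$$\mathrm{Cov}(\theta)\succeq\tfrac14\,\mathbb E\,H(X)^{-1}.$$

*Proof.* See Appendix B. ∎

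Jensen's inequality gives no information on the right-hand side, because $\mathbb EX_i^{-2}=\infty$. We treat the small coordinates scale by scale instead.

**Proposition 2.** For independent $\mathrm{Exp}(1)$ coordinates, and in the basis (4),
$$\mathbb E\,H(X)^{-1}\succeq\frac{\kappa'}{\log(2d)}\,I.$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Given its coset, $X$ has the distribution in Lemma 4. Hence (6) follows from (2), Lemma 4 and the two propositions. The upper bound in (7) follows from $\sqrt{C_{ii}}\le\kappa w_i/n$ and $\|w\|_1=d$.

For the lower bound in (7), put $\ell_i=b_i^TH(X)^{-1}b_i/X_i^2$, so that $\sum_i\ell_i=d$. By the Sherman–Morrison formula,
$$\ell_i=\frac{r_i}{r_i+X_i^2},$$
where $r_i\in(0,\infty]$ depends only on the other coordinates. Integrating over $X_i$, and using only the range $X_i\ge1$ in the second inequality, gives
$$\mathbb E[\ell_i\mid r_i]\le\frac\pi2\min\{1,\sqrt{r_i}\},\qquad
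\mathbb E[X_i\sqrt{\ell_i}\mid r_i]\ge\frac{\min\{1,\sqrt{r_i}\}}{e\sqrt2}.$$
Therefore $\sum_i\mathbb E\,X_i\sqrt{\ell_i}\ge d/7$.

Let $\sigma_i(y)$ be the conditional standard deviation of $x_i$. Lemma 4 and Jensen's inequality give
$$G\,\sigma_i(y)\ge\tfrac12\,\mathbb E[X_i\sqrt{\ell_i}\mid G,y].$$
Since $G$ is independent of $y$ and $\mathbb EG=n$, we obtain
$$\sum_i\sqrt{C_{ii}}\ \ge\ \sum_i\mathbb E\,\sigma_i(y)\ \ge\ \frac d{14n}. \tag{8}$$
The conditional law of $x_i$ is a marginal of the uniform law on a polytope, so it is log-concave. Lemma 3.2 completes the proof. ∎

**Remark 1.** The proofs of Lemma 4 and Propositions 1 and 2 do not use $\mathbf 1^TB=0$. For any design $B$ of full column rank, $R$ is the risk matrix of the best equivariant estimator of $B\theta$ from the observation $B\theta+X$. The bounds on $R$ therefore also hold for regression with exponential noise and an arbitrary design.

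### B. Sharpness example

By (8), every matrix has a coordinate with $C_{ii}\ge\Sigma_{ii}/(14n)^2>0$. The upper bound in (6) is thus attained, up to a constant, for every $A$. The lower bound is attained as well.

**Example 1 (The logarithm is necessary).** Let $m\ge4$ be even and $n=2m$, and denote the coordinate vectors by $\mathbf e_i$. Let $\mathcal K$ be spanned by the vectors $\mathbf e_{2k-1}-\mathbf e_{2k}$, $1\le k\le m$, together with
$$q=\sum_{k=1}^m(-1)^k(\mathbf e_{2k-1}+\mathbf e_{2k}).$$
Here $d=m+1$ and $M=m-2$. The orthogonal projection $P_{\mathcal K}$ has constant diagonal $d/n$. Hence $w_i=d/n$ and $\Sigma=(d/n)P_{\mathcal K}$, so that $q^T\Sigma q=m+1$.

The pair sums $\Gamma_k=X_{2k-1}+X_{2k}$ are independent with density $se^{-s}$. The coset of $X$ reveals them up to a common shift $\Gamma_k\mapsto\Gamma_k+(-1)^kh$, which changes $q^TX$ by $mh$. Applying Lemma 3.1 to $h$ gives
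$$q^TRq\le m^2\,\mathbb E\Bigl(\sum_k\Gamma_k^{-2}\Bigr)^{-1}.$$
The variable $\min\{\Gamma_k^{-2},m\}$ has mean at least $(\log m)/(2e)$ and second moment at most $m$. By Chebyshev's inequality,
$$\sum_k\Gamma_k^{-2}\ge \frac{m\log m}{4e}$$
outside an event of probability at most $16e^2/\log^2m$.

On that event we use $(\sum_k\Gamma_k^{-2})^{-1}\le m^{-2}\sum_k\Gamma_k^2$. The right-hand side has $L^2$ norm $\mathcal O(1/m)$, so Cauchy–Schwarz bounds the contribution of the event by $\mathcal O(1/(m\log m))$. We conclude that
$$q^TRq\le\frac{\kappa}{\log m}\,q^T\Sigma q .$$
The mechanism is the classical $\sqrt{m\log m}$ rate for locating a density that vanishes linearly at its edge [18].

## V. Recovery network

### A. Theoretical Foundation

We now turn to (P2). The first ingredient is an activation function that undoes exponential noise on average. The differentiation rule for the Laplace transform gives, for Lipschitz $f$,
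$$\mathbb E\bigl[f(\delta+Y)-t^{-1}f'(\delta+Y)\bigr]=f(\delta),\qquad Y\sim\mathrm{Exp}(t).$$
Taking $f=\mathrm{clip}_\vartheta$ leads to
$$\eta_{\vartheta,t}(s)=\mathrm{clip}_\vartheta(s)-t^{-1}\mathbb 1\{|s|<\vartheta\}. \tag{9}$$
This function consists of two ReLU units, two threshold units and a constant. Its mean response is exactly linear on $[-\vartheta,\vartheta]$, and its variance shrinks with $\vartheta$.

**Lemma 5.** Let $Y\sim\mathrm{Exp}(t)$, $\delta\in\mathbb R$ and $0<\vartheta\le\infty$. The variable
$$\xi=t\bigl(\eta_{\vartheta,t}(\delta+Y)-\mathrm{clip}_\vartheta(\delta)\bigr)$$
has mean zero and satisfies
$$\mathbb E e^{\lambda\xi}\le\exp\bigl(2\lambda^2\min\{t\vartheta,1\}\bigr)\qquad\text{for }|\lambda|\le\tfrac12. \tag{10}$$

*Proof.* The set $\{s\ge0:|\delta+s|<\vartheta\}$ is an interval. If it is empty, then $\xi=0$. Otherwise let $s_0$ be its left endpoint and $a/t\le2\vartheta$ its length.

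On the event $Y<s_0$ we have $\xi=0$. Given $Y\ge s_0$, the variable $E=t(Y-s_0)$ is $\mathrm{Exp}(1)$. Then $\xi=E-1$ if $E<a$, and $\xi=a$ otherwise. The conditional moment generating function is
$$1+(e^{-\lambda}-1+\lambda)\int_0^ae^{-(1-\lambda)s}\,ds\ \le\ 1+\lambda^2\min\{a,2\}.$$
This proves (10), and (10) forces $\mathbb E\xi=0$. ∎

The second ingredient lets each layer work with an independent sample, although only one measurement vector is available. It is an instance of data thinning [19].

**Lemma 6.** Let $t_0,\dots,t_L>0$ sum to one. Draw independent variables $Y_j\sim\mathrm{Exp}(t_j)$ and put $D_j=Y_j-\min_kY_k$. If $S\sim\mathrm{Exp}(1)$ is independent of these offsets, then the variables $S+D_j$ are independent with laws $\mathrm{Exp}(t_j)$.

*Proof.* By memorylessness, $\min_kY_k$ is $\mathrm{Exp}(1)$ and independent of $(D_j)_j$. ∎

### B. Structure of the network

Fix admissible weights $w$ and a parameter $\gamma\ge1$. Define
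$$a_j=4^{(3/2)^{j-1}},\qquad h_j=32\gamma a_j,\qquad t_j=2^{-j}\qquad(j\ge1).$$
Let $L$ be the least positive integer with
$$32a_L\ge\min\{n,\ 1/\min_iw_i\}. \tag{11}$$
All layers share the weight matrix $\Pi=\Sigma(w)\,\mathrm{diag}(w)^{-1}$, with zero columns at omitted indices. It is a projection onto $\mathcal K$.

The remaining parameters are drawn once, independently of the signal. The gain $g$ is gamma distributed with shape $n+2$. Independently for each coordinate $i$, the biases $(D_{ij})_j$ are drawn as in Lemma 6, with the unused rate $t_0=2^{-L}$.

1. The input stage takes an affine solution $x^0(y)$ of the equations $Ax_{1:N}=y$, $\mathbf 1^Tx=1$, and computes
$$z^{(L)}=g\,(I-\Pi)\,x^0(y)-\Pi\bigl(D_{:,L}-t_L^{-1}\mathbf 1\bigr). \tag{12}$$
2. For $j=L-1,\dots,1$, one hidden layer computes
$$z^{(j)}=z^{(j+1)}-\Pi\Bigl(\eta_{\,w_ih_j/t_j,\;t_j}\bigl(z_i^{(j+1)}+D_{ij}\bigr)\Bigr)_i . \tag{13}$$
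3. The output is $\check x=z^{(1)}/g$.

Each hidden layer needs four units per coordinate for (9), and two more ReLU units to carry $z_i$.

**Theorem 2.** The network (12)–(13) has $L-1$ hidden layers of at most $6n$ units each. Its output satisfies the measurement equations, and
$$n(n+1)\,\mathbb E\sum_i\frac{(\check x_i-x_i)^2}{w_i}\le\kappa\gamma\|w\|_1, \tag{14}$$
$$n(n+1)\,\mathbb E(\check x-x)(\check x-x)^T\preceq\kappa\bigl(\gamma+\|w\|_1e^{-\gamma}\bigr)\Sigma(w). \tag{15}$$
The expectations are over the signal and the parameters.

*Proof.* See Appendix D. ∎

**Corollary 1.** The following hold for every matrix $A$ of rank $M<N$.

1. With $w=w^{d/n}$ and $\gamma=1$, the depth is $\mathcal O(1+\log\log(3n/d))$ and
$$\mathbb E\|\check x-x\|_1\le\kappa\inf_f\mathbb E\|f(y)-x\|_1 .$$
2. With $w=w^0$ and $\gamma=1+\log d$, the depth is $\mathcal O(1+\log\log 3n)$ and
$$\mathbb E(\check x-x)(\check x-x)^T\preceq\kappa\log^2(2d)\,C .$$

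*Proof.* The depths follow from (11). In the first case $\|w\|_1\le2d$. Cauchy–Schwarz and (14) give $\mathbb E\|\check x-x\|_1\le\kappa d/n$, and we compare with (7). The second case follows from (15) and (6). ∎

**Remark 2.** No randomness is needed at inference time. By Markov's inequality, at least half of the parameter draws give a fixed network satisfying Corollary 1.1 with twice the constant. The same holds for any prescribed quadratic loss in Corollary 1.2.

## VI. Example: Fourier and Hadamard measurements

Suppose that $P_{\mathcal K}$ has constant diagonal. This holds when the unmeasured directions are nonconstant rows of a normalized Hadamard matrix, or sine–cosine pairs of nonzero frequencies. Then $w_i=d/n$, and (6) and (8) give
$$\frac{d^2}{196\,n^3}\le\mathbb E|x-\hat x|^2\le\kappa\,\frac{d^2}{n^3}.$$
The left inequality holds for every matrix, by (8) and Cauchy–Schwarz. These designs are therefore optimal in mean square error up to an absolute constant. By (14), the network with $\gamma=1$ attains the same order.

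For comparison, the covariance of $x$ is $(n(n+1))^{-1}$ times the identity on $\mathbf 1^\perp$. The best affine decoder therefore has mean square error exactly
$$\frac{d}{n(n+1)}$$
for every matrix. The nonlinear layers gain a factor of order $n/d$, and no combination of matrix and decoder can gain a larger order.

The depth grows very slowly. For all $n\le10^6$ and all $M$, condition (11) is met with at most five hidden layers.

## VII. Conclusion

The $\ell_1$ Lewis weights of the kernel determine how well a uniformly distributed probability vector can be recovered from linear measurements. They also supply the weights and thresholds of a network that is optimal in total variation up to a constant. At this cost, the $M$ layers and $\mathcal O(N^M)$ nodes of the exact construction can be replaced by $\mathcal O(\log\log N)$ layers of linear width.

Several questions remain open. Our constants are large, and we have not evaluated the network numerically. We do not know whether the logarithms in Corollary 1.2 can be removed at this depth, or whether doubly logarithmic depth is necessary. The activation function is also tailored to the uniform prior, and we make no claim for other priors.

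## Appendix A: Proof of Proposition 1

We use the basis (4) for the Lewis weights.

*Step 1: Adding noise.* Let $E_i\sim\mathrm{Exp}(w_i+1/8)$ be independent of each other and of $X$. Put $\tilde X_i=X_i+w_iE_i$ and $s_i=\tilde X_i/w_i$. The variable $s_i$ has density
$$p_i(s)=w_i(1+8w_i)e^{-w_is}(1-e^{-s/8}),\qquad s>0,$$
and $-(\log p_i)''(s)\ge e^{-s/8}/64$.

A decoder that knows $X+\mathcal K$ can draw the $E_i$, estimate $\tilde X$ from $\tilde X+\mathcal K$, and subtract the added noise. Lemma 3.1, applied on each coset, therefore gives
$$R\preceq\mathbb E\,\mathrm{Cov}(\tilde X\mid\tilde X+\mathcal K)
\preceq64\,B\;\mathbb E\Bigl(\sum_i\phi_iu_iu_i^T\Bigr)^{-1}B^T, \tag{16}$$
where the variables $\phi_i=e^{-s_i/8}$ are independent.

*Step 2: A scalar inequality.* Fix $i$ and $r>0$. Put
$$h(s)=\frac1{1+re^{-s/8}},\qquad \alpha_i(r)=\mathbb E\,h(s_i),\qquad \beta_i(r)=\mathbb E\,\phi_ih(s_i)^2 .$$
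We claim that
$$Q:=\frac{w_i\alpha_i(r)^2}{\beta_i(r)}\le61+\frac r2\,\alpha_i(r). \tag{17}$$
The function $h$ is increasing, and $\mathbb Eh'(s_i)=r\beta_i/8$. Since $\mathbb P(s_i>s)\le(1+8w_i)e^{-w_is}$, we have $w_i\,\mathbb P(s_i>s)\le2p_i(s)$ for $s\ge8$. Thus
$$\alpha_i\le h(8)+\int_8^\infty h'(s)\,\mathbb P(s_i>s)\,ds\le h(8)+\frac{r\beta_i}{4w_i}. \tag{18}$$
For $0\le s\le8$ we have $e^{-s/8}h(s)^2\ge e^{-3}h(8)^2$. Since $w_i\le1$,
$$\mathbb P(s_i\le8)\ge(1-e^{-4w_i})(1-e^{-1/2})\ge w_i/3 .$$
Hence $w_ih(8)^2/\beta_i\le3e^3\le61$. Multiplying (18) by $w_i\alpha_i/\beta_i$ gives
$$Q\le\sqrt{61Q}+\frac{r\alpha_i}4\le\frac{61+Q}2+\frac{r\alpha_i}4,$$
which is (17).

*Step 3: The expected inverse.* For $\varepsilon>0$ let
$$J=\Bigl(\varepsilon I+\sum_i\phi_iu_iu_i^T\Bigr)^{-1}.$$
Let $\lambda$ be the largest eigenvalue of $\mathbb EJ$, with unit eigenvector $v$. Let $J_i$ be the same inverse with term $i$ deleted. The variables $r_i=u_i^TJ_iu_i$ and $q_i=u_i^TJ_iv$ are independent of $\phi_i$.

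The Sherman–Morrison formula reads $u_i^TJ=u_i^TJ_i/(1+r_i\phi_i)$. It gives
$$\lambda\,u_i^Tv=\mathbb E\,q_i\alpha_i(r_i),\qquad
\mathbb E\,r_i\alpha_i(r_i)=u_i^T(\mathbb EJ)u_i\le\lambda .$$
From $J=JJ^{-1}J$ we also obtain
$$\lambda\ge\sum_i\mathbb E\,\phi_i(u_i^TJv)^2=\sum_i\mathbb E\,q_i^2\beta_i(r_i).$$
Cauchy–Schwarz and (17) yield
$$w_i\lambda^2(u_i^Tv)^2\le(61+\lambda/2)\,\mathbb E\,q_i^2\beta_i(r_i).$$
Summing over $i$ and using (4) gives $\lambda^2\le(61+\lambda/2)\lambda$, so $\lambda\le122$. Let $\varepsilon\downarrow0$ by monotone convergence and substitute in (16). ∎

## Appendix B: Proof of Lemma 4

Put $c=B^T\mathbf 1$ and $\tilde B=\mathrm{diag}(X)^{-1}B$, so that $H=\tilde B^T\tilde B$. For a vector field $V$ in the variable $\theta$, write
$$\mathcal DV=\mathrm{div}\,V-c^TV .$$
If $V$ is smooth and both $\tilde BV$ and $\mathcal DV$ are bounded by a polynomial in $|X|$, then
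$$\mathbb E\,\mathcal DV=0. \tag{19}$$
To see this, apply the divergence theorem on $\{X\ge\varepsilon\mathbf 1\}$. The density decays exponentially at infinity. On facet $i$ we have $b_i^TV=\varepsilon(\tilde BV)_i$, so the boundary flux tends to zero with $\varepsilon$.

Fix $v\in\mathbb R^d$ and define
$$F=H^{-1}v,\qquad \rho=\tilde BF,\qquad P=\tilde BH^{-1}\tilde B^T .$$
The matrix $P$ is an orthogonal projection, and $|\rho|^2=v^TH^{-1}v=\mathcal O(|X|^2)$. The Jacobian of $F$ is
$$F'=2H^{-1}\tilde B^T\mathrm{diag}(\rho)\tilde B .$$
Consequently,
$$\mathrm{div}\,F=2\sum_iP_{ii}\rho_i,\qquad
\mathrm{tr}(F'^2)=4\,\mathrm{tr}\bigl((P\,\mathrm{diag}\,\rho)^2\bigr)\le4|\rho|^2 .$$

For the field $V=(\mathcal DF)F-F'F$, direct differentiation gives
$$\mathcal DV=(\mathcal DF)^2-\mathrm{tr}(F'^2),\qquad
\tilde BV=(\mathcal DF)\rho-2P(\rho_i^2)_i .$$
Both are polynomially bounded, so (19) yields
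$$\mathbb E(\mathcal DF)^2\le4\,\mathbb E\,v^TH^{-1}v .$$
Finally, apply (19) to the field $(v^T\theta-\mathbb Ev^T\theta)F$. We obtain
$$\mathbb E\,v^TH^{-1}v=-\mathbb E\bigl[(v^T\theta-\mathbb Ev^T\theta)\,\mathcal DF\bigr]
\le2\sqrt{\mathrm{Var}(v^T\theta)\;\mathbb E\,v^TH^{-1}v}.$$
Squaring and dividing proves the lemma. ∎

## Appendix C: Proof of Proposition 2

Write $P_i=u_iu_i^T$. These are orthogonal projections with $\sum_iw_iP_i=I$. Realize $s_i=X_i/w_i$ as the first point of a Poisson process of rate $w_i$ on $(0,\infty)$, with independent processes for different $i$. Then $H=\sum_iP_i/s_i^2$.

*Step 1: Scales.* Put $K=\lceil\log_2(2d)\rceil$ and $p_k=2^{-k}$. For $1\le k\le K$, let $N_{ik}$ count the points of process $i$ in $(p_k,2p_k]$, and set
$$H_k=\sum_iN_{ik}P_i .$$
Let $H_0$ be the sum of $P_i/s^2$ over all $i$ and all points $s>1$ of process $i$. These matrices are independent, with $\mathbb EH_0=I$ and $\mathbb EH_k=p_kI$.

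Let $\mathcal E$ be the event that no process has a point in $(0,p_K]$. It is independent of these matrices and has probability $e^{-dp_K}\ge1/2$. On $\mathcal E$,
$$H\preceq\tilde H:=H_0+\sum_{k=1}^Kp_k^{-2}H_k .$$

*Step 2: A test vector.* Fix a unit vector $v$ and define
$$f_0=v,\qquad f_k=(I-H_k)f_{k-1},\qquad f=f_K .$$
Then $\mathbb E\,v^Tf=\prod_k(1-p_k)\ge1/4$.

The map $\Phi(Q)=\sum_iw_iP_iQP_i$ preserves positive semidefiniteness and satisfies $\Phi(I)=I$. For a fixed $Q\succeq0$,
$$\mathbb E(I-H_k)Q(I-H_k)=(1-p_k)^2Q+p_k\Phi(Q)\preceq Q+p_k\Phi(Q). \tag{20}$$
The equality with $Q=I$ shows that $\mathbb E(I-H_k)^2\preceq I$. Hence $\mathbb E|f_k|^2\le1$ and $\mathbb E f^TH_0f\le1$.

*Step 3: Each scale costs a constant.* Fix $k\ge1$ and put $p=p_k$. Write
$$\prod_{l=k+1}^K(\mathrm{id}+p_l\Phi)=\mathrm{id}+a\Psi ,$$
where $\Psi$ is a convex combination of powers of $\Phi$ and $0\le a\le e^p-1\le2p$. Applying (20) for $l=K,\dots,k+1$ gives
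$$\mathbb E f^TH_kf\le\mathbb E\,f_{k-1}^T(I-H_k)\bigl(H_k+a\Psi(H_k)\bigr)(I-H_k)f_{k-1}. \tag{21}$$

A Poisson variable $Z$ of mean $\mu$ satisfies $\mathbb E\,Z\psi(Z)=\mu\,\mathbb E\,\psi(Z+1)$. Since $(I-P_i)P_i=0$, this identity yields
$$\mathbb E(I-H_k)H_k(I-H_k)=p\sum_iw_i\,\mathbb E\,H_kP_iH_k=p(p+p^2)I\preceq2p^2I .$$
The same identity, together with $\Psi(P_i)\preceq I$ and $\sum_iw_i\Psi(P_i)=I$, gives
$$\begin{aligned}
\mathbb E(I-H_k)\Psi(H_k)(I-H_k)
&=p\sum_iw_i\,\mathbb E(I-H_k-P_i)\Psi(P_i)(I-H_k-P_i)\\
&\preceq2p\,\mathbb E(I-H_k)^2+2p\sum_iw_iP_i\ \preceq\ 4pI .
\end{aligned}$$
The vector $f_{k-1}$ is independent of $H_k$, so (21) is at most $10p^2$. Therefore
$$\mathbb E f^T\tilde Hf\le1+10K .$$

*Step 4: Conclusion.* On $\mathcal E$ we have, for every real $\mu$,
$$v^TH^{-1}v\ge2\mu\,v^Tf-\mu^2f^T\tilde Hf .$$
Use the independence of $\mathcal E$ from $(f,\tilde H)$, take expectations and optimize over $\mu$. This gives
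$$\mathbb E\,v^TH^{-1}v\ge\frac1{32(1+10K)} .\qquad∎$$

## Appendix D: Proof of Theorem 2

We use the basis (4), in which $\Pi=B\,[u_1,\dots,u_n]$ and $\Pi B=B$.

*Step 1: Reduction to independent samples.* Put $X=gx$. Every iterate lies in $X+\mathcal K$, so we can write
$$z^{(j)}=X+Be_j,\qquad \check x-x=Be_1/g .$$
In particular, $\check x$ satisfies the measurement equations. The gamma density of shape $n+2$ equals $g^2/(n(n+1))$ times the gamma density of shape $n$. Hence
$$n(n+1)\,\mathbb E(\check x-x)(\check x-x)^T=B\,\mathbb E'[e_1e_1^T]\,B^T, \tag{22}$$
where under $\mathbb E'$ the gain has shape $n$. We work under this law from now on and drop the prime. By Lemmas 1 and 6, all the variables $Y_{ij}=X_i+D_{ij}$ are independent, with $Y_{ij}\sim\mathrm{Exp}(t_j)$.

*Step 2: The error recursion.* Since $(I-\Pi)x^0(y)=(I-\Pi)x$, equation (12) gives
$$e_L=\zeta_L:=-\sum_i(Y_{iL}-t_L^{-1})u_i .$$
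For $j<L$, the argument of activation $i$ in (13) is $Y_{ij}+w_iu_i^Te_{j+1}$. By induction, $e_{j+1}$ depends only on the variables $Y_{il}$ with $l>j$. Lemma 5 therefore applies conditionally on $e_{j+1}$.

With $\tau_j=h_j/t_j$, we obtain
$$e_j=T_j(e_{j+1})+\zeta_j,$$
where
$$T_j(e)=\sum_iw_iu_i\bigl(u_i^Te-\mathrm{clip}_{\tau_j}(u_i^Te)\bigr),\qquad
\zeta_j=-t_j^{-1}\sum_i\xi_{ij}u_i .$$
Given $e_{j+1}$, the $\xi_{ij}$ are independent, centered, and satisfy (10) with $t\vartheta=w_ih_j$. By (4),
$$\mathbb E\exp(\lambda t_j\,v^T\zeta_j)\le\exp(2h_j\lambda^2)\qquad\text{for }|v|\le1,\ |\lambda|\le\tfrac12. \tag{23}$$
This also holds for $j=L$. In that case we use Lemma 5 with $\vartheta=\infty$, together with
$$\sum_i(u_i^Tv)^2\le\min\{n,1/\min_iw_i\}\le h_L .$$

*Step 3: The clipping errors are summable.* By (4) and (5), the map $T_j$ is $1$-Lipschitz and
$$|T_j(e)|^2\le\sum_iw_i\bigl(|u_i^Te|-\tau_j\bigr)_+^2 .$$
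Put $\beta_j=e_j-\zeta_j$. Then $\beta_L=0$ and $\beta_j=T_j(\beta_{j+1}+\zeta_{j+1})$. Hence
$$|\beta_1|\le\sum_{j<L}|T_j(\zeta_{j+1})|. \tag{24}$$

Let $Z=t_{j+1}u_i^T\zeta_{j+1}$, and note that $t_{j+1}\tau_j=h_j/2$. For $\lambda>0$ we have $(s)_+^2\le\lambda^{-2}e^{\lambda s}$. Choose
$$\lambda=\frac{h_j}{8h_{j+1}}=\frac1{8\sqrt{a_j}} .$$
Then (23) gives
$$\mathbb E\bigl(|Z|-h_j/2\bigr)_+^2\le2\lambda^{-2}\exp\bigl(2h_{j+1}\lambda^2-\lambda h_j/2\bigr)=128\,a_j\,e^{-\gamma\sqrt{a_j}} .$$
Since $\gamma\sqrt{a_j}\ge\gamma+\sqrt{a_j}-1$, it follows that
$$\mathbb E|T_j(\zeta_{j+1})|^2\le\|w\|_1e^{-\gamma}\cdot128\cdot4^{j+1}a_j\,e^{1-\sqrt{a_j}} .$$
The numbers $a_j$ grow doubly exponentially, so the square roots of these bounds are summable. Minkowski's inequality and (24) yield
$$\mathbb E|\beta_1|^2\le\kappa\|w\|_1e^{-\gamma}. \tag{25}$$

*Step 4: Conclusion.* The vector $\zeta_1$ is centered given $\beta_1$. By (23), $\mathbb E\,\zeta_1\zeta_1^T\preceq4h_1t_1^{-2}I=2048\,\gamma I$. Thus
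$$\mathbb E\,e_1e_1^T\preceq2048\,\gamma I+\mathbb E\,\beta_1\beta_1^T .$$
Together with (22) and (25), this proves (15). Taking the trace proves (14), because $\sum_i(Be_1)_i^2/w_i=|e_1|^2$ and $d\le\|w\|_1$. ∎

## References

[1] S. Limmer and S. Stańczak, "Optimal deep neural networks for sparse recovery via Laplace techniques," arXiv:1709.01112, 2017.

[2] L. Rademacher, "Approximating the centroid is hard," in *Proc. Symp. Computational Geometry*, 2007.

[3] M. Dyer, A. Frieze, and R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," *J. ACM*, vol. 38, 1991.

[4] A. Barvinok and M. Rudelson, "A quick estimate for the volume of a polyhedron," arXiv:2112.06322, 2021.

[5] K. Tandon, "Deterministic volume bounds for explicit polytopes by Gaussian least squares," arXiv:2612.17619, 2026.

[6] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, vol. 116, 2019.

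[7] R. L. Smith, "Nonregular regression," *Biometrika*, vol. 81, 1994.

[8] V. Chernozhukov and H. Hong, "Likelihood estimation and inference in a class of nonregular econometric models," *Econometrica*, vol. 72, 2004.

[9] S. Rangan and V. K. Goyal, "Recursive consistent estimation with bounded noise," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[10] A. M. Powell and J. T. Whitehouse, "Error bounds for consistent reconstruction: random polytopes and coverage processes," *Found. Comput. Math.*, vol. 16, 2016.

[11] Y. Yi and M. Neykov, "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," *Bernoulli*, vol. 30, 2024.

[12] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, vol. 65, 1983.

[13] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, 1978.

[14] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proc. ACM Symp. Theory of Computing*, 2015.

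[15] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[16] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, 2007.

[17] S. Gupta, J. C. H. Lee, E. Price, and P. Valiant, "Finite-sample maximum likelihood estimation of location," in *Advances in Neural Information Processing Systems*, 2022.

[18] M. Woodroofe, "Maximum likelihood estimation of a translation parameter of a truncated distribution," *Ann. Math. Statist.*, vol. 43, 1972.

[19] A. Dharamshi, A. Neufeld, K. Motwani, L. L. Gao, D. Witten, and J. Bien, "Generalized data thinning using sufficient statistics," *J. Amer. Statist. Assoc.*, vol. 120, 2025.
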